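# The exact range of consistency of nearest neighbor based conformal prediction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study prediction intervals whose conditional coverage probability is asymptotically at least $1-\alpha$ and whose length is asymptotically minimal. Györfi and Walk asked whether the excess length can be consistent for all distributions. We show that it cannot, even for continuous densities and even if only unconditional coverage is required. We also determine which conditional distributions can be allowed. For a location-scale invariant class containing the smooth positive densities, weak consistency is possible if and only if the concentration function of each member takes the value $1-\alpha$ exactly once. Strong consistency is possible if and only if, in addition, no shortest interval ends in an atom, and then the nearest neighbor estimate attains it for every distribution of the feature vector. If a union of two intervals is admitted, then the excess length has distribution-free strong consistency, and conditional coverage is retained whenever the atoms lie in a fixed countable set.

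AMS Classification: 62G08, 62G15, 62G20.

Key words and phrases: prediction interval, conditional coverage probability, excess length, concentration function, universal consistency, nearest neighbor estimate

## 1 Introduction

Let $(X,Y)$ take values in $\mathbb R^d\times\mathbb R$, and let the data
$$\mathcal D_n=\{(X_1,Y_1),\dots,(X_n,Y_n)\}$$
consist of independent copies of $(X,Y)$, independent of the test pair $(X,Y)$. Write $\mu$ for the distribution of $X$ and $\nu_x$ for the conditional distribution of $Y$ given $X=x$. Fix $0<\alpha<1$ and put $\beta:=1-\alpha$.

An interval estimate assigns a closed interval $C_n(x)$ to $\mathcal D_n$ and $x$. It is only assumed to be measurable, and it may use independent auxiliary randomization. We judge it by the conditional coverage probability
$$c_n(x):=\nu_x(C_n(x))$$
and by the excess length $[\Delta_n(x)-\Delta^*(x)]^+$. Here $\Delta_n(x)$ is the length of $C_n(x)$, and $\Delta^*(x)$ is the least length of an interval of $\nu_x$-probability at least $\beta$.

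Györfi and Walk [9] introduced a nearest neighbor estimate for this problem, assuming that $\mu$ has a density. Their Theorem 2 asserts that $c_n(x)\to1-\alpha$ a.s. for $\mu$-almost all $x$. (This needs a restriction on atoms, since $c_n(x)=1$ for constant $Y$.) Their Theorem 3 gives
$$\lim_{n\to\infty}[\Delta_n(x)-\Delta^*(x)]^+=0\quad\text{a.s. for $\mu$-almost all }x,\tag{1}$$
provided that two conditional quantiles are unique or a modified Lipschitz condition holds. They left open whether this proviso can be removed, either for their estimate or for another one.

We treat three questions:

- For which conditional distributions can coverage and length both be consistent? Theorems 1 and 2 give necessary and sufficient conditions, which differ for weak and strong consistency.
- Can (1) hold for all distributions? Theorem 3 shows that it cannot, for any interval estimate with asymptotically valid coverage.
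- What changes for sets other than intervals? Two intervals suffice for a distribution-free version of (1), while atoms remain an obstacle for all sets (Theorems 4 and 5). Theorem 6 settles the corresponding question for classification.

The paper is about consistency. The rates of convergence in [9] are not considered.

Vovk [16], Lei and Wasserman [10] and Barber et al. [2] proved that distribution-free conditional coverage at a fixed sample size forces uninformative sets; see also Tibshirani, Barber and Ramdas [15]. These results leave room for consistency under each fixed distribution. Indeed, the conditional distribution itself has universally consistent estimates in the sense of weak convergence (Devroye [7], Vovk [17]). Positive results on both coverage and size, under conditions on conditional densities, are given by Polonik and Yao [12], Lei and Wasserman [10], Chernozhukov, Wüthrich and Zhu [4] and Conrad et al. [5].

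Our positive results combine Devroye's theorem with a compactness argument of the kind used for minimum volume sets (cf. Polonik [11]). The main work is in the converses. They hide randomness in the fine structure of the feature vector, as in Chapter 7 of Devroye, Györfi and Lugosi [8], in Barber [1] and in Shah and Peters [13], and they repeat this at infinitely many scales. Related negative results on consistent testing are due to Dembo and Peres [6], Boeken et al. [3], Sutherland [14] and Yao [18]. The ingredient that makes our conditions exact is Lemma 4, which constructs a suitable perturbation of every distribution that violates them.

## 2 The shortest confidence interval

We begin with a single distribution $\nu$ on $\mathbb R$. A compact interval $I=[a,b]$, $a\le b$, has length $|I|$ and is identified with the point $(a,b)$ of the plane. Convergence and distances of intervals are understood in this sense.

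Lévy's concentration function
$$Q_\nu(r):=\max_t\nu[t,t+r],\qquad r\ge0,$$
is nondecreasing and right continuous, and it tends to $1$. Put
$$\ell(\nu):=\min\{r:Q_\nu(r)\ge\beta\},\qquad \ell^+(\nu):=\inf\{r:Q_\nu(r)>\beta\}.$$
Thus $\Delta^*(x)=\ell(\nu_x)$. A *shortest interval* of $\nu$ is a compact interval $I$ with $|I|=\ell(\nu)$ and $\nu(I)\ge\beta$. It need not be unique.

**Definition 1.** *The distribution $\nu$ is called regular if the equation*
$$Q_\nu(r)=1-\alpha\tag{2}$$
*has exactly one solution $r\ge0$. It is called strongly regular if, in addition, no endpoint of a shortest interval is an atom of $\nu$.*

Regularity is equivalent to $Q_\nu(\ell(\nu))=\beta$ together with $\ell^+(\nu)=\ell(\nu)$. If $\nu$ has no atoms, then $Q_\nu$ is continuous, so that
$$Q_\nu(\ell(\nu))=Q_\nu(\ell^+(\nu))=\beta.\tag{3}$$
If, moreover, the support of $\nu$ is connected, then $\nu$ is strongly regular. This applies to the class
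$$\mathcal G:=\{\nu:\ \nu\text{ has an everywhere positive, infinitely differentiable density}\}.$$
A mixture of a point mass, with weight $\beta$, and a normal distribution is regular but not strongly regular. For a point mass, (2) has no solution. A gap in the support may produce infinitely many solutions.

Without a feature vector, irregular distributions cause no harm. As in Section 2 of [9], one lowers the empirical level by $\ln n/\sqrt n$, which eventually exceeds the error of the empirical distribution function. We shall see that this device has no distribution-free counterpart when there is a feature vector.

## 3 Conformal prediction

**Definition 2.** *An estimate is strongly consistent for a distribution of $(X,Y)$ if*
$$[1-\alpha-c_n(x)]^++[\Delta_n(x)-\Delta^*(x)]^+\to0\tag{4}$$
*a.s. for $\mu$-almost all $x$. It is weakly consistent if (4), with $X$ in place of $x$, holds in probability.*

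Strong consistency implies weak consistency. Overcoverage is not penalized, which only strengthens the negative results.

Let $\nu_{n,x}$ be the empirical distribution of the responses of the $k_n$ nearest neighbors of $x$. Distance ties are broken by independent uniform variables attached to the data. Throughout we assume
$$k_n/\ln n\to\infty,\qquad k_n/n\to0.$$
By a *nearest neighbor interval* we mean any estimate such that
$$\nu_{n,x}(C_n(x))\ge\beta-t_n\quad\text{and}\quad\Delta_n(x)\le\ell(\nu_{n,x}),\tag{5}$$
where $t_n\to0$. The simplest example is the leftmost shortest interval containing at least $\beta k_n$ of the $k_n$ responses.

The estimate of [9] is another example. For a margin $t\to0$, it minimizes over $0<p<\alpha$ the distance from the upper $(p+t)$-quantile to the lower $(p+\beta-t)$-quantile of $\nu_{n,x}$. Its empirical probability is at least $\beta-2t$. If $[a,b]$ is a shortest interval of $\nu_{n,x}$, then any $p$ within $t$ of $\nu_{n,x}(-\infty,a)$ gives a subinterval of $[a,b]$. Hence (5) holds.

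**Theorem 1.** *For any distribution of $(X,Y)$ and any nearest neighbor interval, the following hold a.s. for $\mu$-almost all $x$.*

*(i) One has*
$$\Delta^*(x)\le\liminf_{n\to\infty}\Delta_n(x)\le\limsup_{n\to\infty}\Delta_n(x)\le\ell^+(\nu_x).$$

*(ii) If $\nu_x$ is strongly regular or has no atoms, then $c_n(x)\to1-\alpha$.*

*Moreover, for each distribution of $(X,Y)$, the convergence (1) holds for all $\alpha$ outside a countable set.*

No density of $X$ is needed. If a shortest interval lies between two quantiles, then uniqueness of either one already gives $\ell^+(\nu_x)=\Delta^*(x)$.

Our main result says that the condition of strong regularity cannot be relaxed, whatever estimate is used.

**Theorem 2.** *Let $\mathcal M\supset\mathcal G$ be a class of distributions on $\mathbb R$ that is closed under the maps $y\mapsto m+sy$, $m\in\mathbb R$, $s>0$. Consider all distributions of $(X,Y)$ with $\nu_x\in\mathcal M$ for $\mu$-almost all $x$.*

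*(i) An interval estimate that is strongly consistent for all of them exists if and only if every member of $\mathcal M$ is strongly regular. In this case every nearest neighbor interval is such an estimate.*

*(ii) An interval estimate that is weakly consistent for all of them exists if and only if every member of $\mathcal M$ is regular.*

The proof of necessity gives more. Let $X$ be uniform on $[0,1]^d$, and take any estimate that is weakly consistent whenever all $\nu_x$ belong to $\mathcal G$. Let $Z$ be independent of $X$, with a known distribution $\nu$ that is not strongly regular. Then there are measurable functions $m$ and $s>0$ such that, in the model
$$Y=m(X)+s(X)Z,\tag{6}$$
the convergence (4) fails a.s. for $\mu$-almost all $x$. If $\nu$ is not regular, then $m$ and $s$ can be chosen so that weak consistency fails as well.

The functions $m$ and $s$ in (6) may be rough. The next theorem shows that continuity does not save the excess length. Let $\mathcal P$ be the class of distributions such that $X$ is uniform on $[0,1]^d$, $Y$ is bounded, and there is a conditional density $f(y\mid x)$ that is jointly continuous on $\mathbb R\times[0,1]^d$.

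**Theorem 3.** *(i) Suppose that an interval estimate satisfies $[1-\alpha-c_n(X)]^+\to0$ in probability for every distribution in $\mathcal P$. Then, for all $L>0$ and $0<\varepsilon<1$, there is a distribution in $\mathcal P$ with*
$$\limsup_{n\to\infty}\mathbb P\{\Delta_n(X)-\Delta^*(X)>L\}\ge1-\varepsilon.$$

*(ii) No interval estimate satisfies, for every distribution in $\mathcal P$, both*
$$\liminf_{n\to\infty}\mathbb P\{Y\in C_n(X)\}\ge1-\alpha\tag{7}$$
*and $[\Delta_n(X)-\Delta^*(X)]^+\to0$ in probability.*

By Theorem 1(ii), part (i) applies to the estimate of Györfi and Walk. Part (ii) applies to every interval estimate with the usual unconditional guarantee of conformal prediction. Thus both questions raised in [9] have a negative answer.

## 4 Estimate the prediction set

Now let $C_n(x)$ be a general set, with the event $\{y\in C_n(x)\}$ jointly measurable in $y$, $x$ and the data. Let $\Delta_n(x)$ be its Lebesgue measure. The benchmark $\Delta^*(x)$ is still the length of the optimal interval. One additional interval removes the obstacle of Theorem 3.

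**Theorem 4.** *Let $C_n(x)$ have the least Lebesgue measure among the unions of two compact intervals with $\nu_{n,x}$-probability at least $1-\alpha$. Then (1) holds for every distribution of $(X,Y)$ and every $\alpha$. If the atoms of all $\nu_x$ lie in one countable set, then also*
$$\liminf_{n\to\infty}c_n(x)\ge1-\alpha$$
*a.s. for $\mu$-almost all $x$.*

The condition on the atoms covers all continuous conditional distribution functions, all discrete responses, and mixtures such as zero-inflated responses. It cannot be omitted, whatever sets are allowed.

**Theorem 5.** *Suppose that a set estimate satisfies $[\Delta_n(X)-\Delta^*(X)]^+\to0$ in probability for every distribution in $\mathcal P$ with unimodal conditional densities. Then there is a continuous function $m$ such that, for $X$ uniform on $[0,1]^d$ and $Y=m(X)$,*
$$\limsup_{n\to\infty}\mathbb P\{c_n(X)=0\}\ge\alpha.$$

In classification, $Y$ takes values in $\{1,\dots,K\}$ and $C_n(x)$ is a list of labels. Definition 2 then applies with $\Delta_n(x)$ the size of the list and $\Delta^*(x)$ the least size of a list of $\nu_x$-probability at least $1-\alpha$.

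**Theorem 6.** *If $K(1-\alpha)\le1$, then some list estimate is strongly consistent for all distributions. If $K(1-\alpha)>1$, then no list estimate is weakly consistent for all distributions with $X$ uniform on $[0,1]^d$ and continuous a posteriori probabilities.*

## 5 Proofs

We start with three lemmas. For a distribution $\lambda$ on $\mathbb R$, put
$$\mathcal I(\lambda):=\{I\text{ compact interval}:\ \lambda(I)\ge\beta,\ |I|\le\ell^+(\lambda)\}.$$

**Lemma 1.** *Let $\lambda_n\to\lambda$ weakly, and let $I_n$ be compact intervals.*

*(a) If the lengths $|I_n|$ are bounded and $\liminf_n\lambda_n(I_n)\ge\gamma>0$, then the sequence $(I_n)$ is bounded, and each limit point $I$ satisfies $\lambda(I)\ge\gamma$.*

*(b) If $\liminf_n\lambda_n(I_n)\ge\beta$ and $\limsup_n(|I_n|-\ell^+(\lambda_n))\le0$, then $(I_n)$ is bounded, and all its limit points belong to $\mathcal I(\lambda)$.*

*Proof.* (a) By tightness, the $I_n$ eventually meet a fixed compact set, so they are bounded. If a subsequence tends to $I$, then the portmanteau theorem shows that each closed $\delta$-neighborhood of $I$ has $\lambda$-probability at least $\gamma$. Let $\delta\downarrow0$.

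(b) For $r>\ell^+(\lambda)$, some open interval of length $r$ has $\lambda$-probability greater than $\beta$. The same is eventually true for $\lambda_n$. Hence $\limsup_n\ell^+(\lambda_n)\le\ell^+(\lambda)$, and (a) applies. □

In particular, $I\mapsto\lambda(I)$ is upper semicontinuous and $\mathcal I(\lambda)$ is compact. The functions $\ell$, $\ell^+$ and $(I,\lambda)\mapsto\operatorname{dist}(I,\mathcal I(\lambda))$ are semicontinuous, hence measurable. For an empty or unbounded $I$ we set this distance equal to $\infty$.

**Lemma 2.** *Assume that $Q_{\nu_x}(\Delta^*(x))=\beta$ for $\mu$-almost all $x$. If an interval estimate satisfies (7) and $[\Delta_n(X)-\Delta^*(X)]^+\to0$ in probability, then $\mathbb E|c_n(X)-\beta|\to0$.*

*Proof.* Since $c_n(X)\le Q_{\nu_X}(\Delta_n(X))$, right continuity gives $\mathbb E[c_n(X)-\beta]^+\to0$. Now use
$$\mathbb E|c_n(X)-\beta|=2\,\mathbb E[c_n(X)-\beta]^++\beta-\mathbb P\{Y\in C_n(X)\}.\qquad\square$$

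All negative results use the following construction. Let $\kappa(u)$ be a distribution on $\mathbb R$ depending measurably on a real sequence $u=(u_1,u_2,\dots)$. With independent standard normal $U_1,U_2,\dots$, put
$$\kappa_q(u):=\mathbb E\,\kappa(u_1,\dots,u_q,U_{q+1},U_{q+2},\dots).$$
Let $W=(W_1,W_2,\dots)$ be independent Brownian motions, and let $N_1<N_2<\cdots$ be positive integers. For $x\in[0,1]^d$ with first coordinate $x^{(1)}$, put
$$U_q(x):=W_q(N_qx^{(1)}+1)-W_q(N_qx^{(1)}),\qquad U(x):=(U_1(x),U_2(x),\dots).$$
Each $U_q(\cdot)$ is continuous. For each $x$, the terms of $U(x)$ are independent standard normal.

Let $X,X_1,X_2,\dots$ be independent and uniform on $[0,1]^d$, and independent of $W$. Under $\mathbb P_\infty$, given $W$, the data are i.i.d. with $\nu_x=\kappa(U(x))$. Define $\mathbb P_q$ in the same way with $\nu_x=\kappa_q(U(x))$.

**Lemma 3.** *Let $H_{q,n}$ be events determined by $(U(X),X,\mathcal D_n)$ and the auxiliary randomization of an estimate. Suppose that $\liminf_n\mathbb P_q(H_{q,n})\ge\gamma$ for every $q\ge1$ and every choice of $N_1,\dots,N_q$. Then $N_1<N_2<\cdots$ and $n_1<n_2<\cdots$ can be chosen so that*
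$$\mathbb P_\infty(H_{q,n_q})\ge\gamma-2^{-q}\quad\text{for all }q.$$

*Proof.* With probability at least $1-n(n+1)/N_{q+1}$, the first coordinates of $X,X_1,\dots,X_n$ are more than $1/N_{q+1}$ apart. Condition on such feature vectors and on $W_1,\dots,W_q$. For each $r>q$, the variables $U_r(X),U_r(X_1),\dots,U_r(X_n)$ are increments of $W_r$ over disjoint unit intervals. So all these variables are independent standard normal.

Consequently, under both $\mathbb P_\infty$ and $\mathbb P_q$, the $Y_i$ are conditionally independent with distributions $\kappa_q(U(X_i))$, and they are independent of $(U_r(X))_{r>q}$. The two distributions of $(U(X),X,\mathcal D_n)$ therefore differ in total variation by at most $n(n+1)/N_{q+1}$.

The distribution under $\mathbb P_q$ does not depend on $N_{q+1},N_{q+2},\dots$. Given $N_1,\dots,N_q$, choose $n_q>n_{q-1}$ with $\mathbb P_q(H_{q,n_q})\ge\gamma-2^{-q-1}$. Then choose $N_{q+1}>N_q$ with $n_q(n_q+1)/N_{q+1}\le2^{-q-1}$. □

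To pass to a fixed distribution of $(X,Y)$ we use Fatou's lemma. For any events $E_q$, there is a set of realizations of $W$, of positive probability, on which
$$\limsup_q\mathbb P_\infty(E_q\mid W)\ge\limsup_q\mathbb P_\infty(E_q).\tag{8}$$

**Proof of Theorem 1.** For every Borel set $B$,
$$\nu_{n,x}(B)\to\nu_x(B)\quad\text{a.s. for $\mu$-almost all }x.\tag{9}$$
This is due to Devroye [7]. We recall the argument, because $\mu$ is arbitrary and ties may occur.

By the Besicovitch differentiation theorem, for $\mu$-almost all $x$ the $\mu$-average of $z\mapsto|\nu_z(B)-\nu_x(B)|$ over the closed ball around $x$ tends to $0$ with the radius. The same follows for open balls. Condition on the distance $R_n$ and the tie-breaking variable of the $(k_n+1)$-th neighbor. The $k_n$ nearest pairs, in random order, are then i.i.d. Their feature distribution is a mixture of $\mu$ conditioned on the open ball and on the closed ball of radius $R_n$. For $x$ in the support of $\mu$, one has $R_n\to0$ a.s., since $k_n/n\to0$. Hoeffding's inequality, the condition $k_n/\ln n\to\infty$ and the Borel–Cantelli lemma now give (9).

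Applying (9) to half-lines with rational endpoints, we get
$$\nu_{n,x}\to\nu_x\quad\text{weakly, a.s. for $\mu$-almost all }x.\tag{10}$$
By (5) and Lemma 1(b), the sequence $C_n(x)$ is bounded and its limit points lie in $\mathcal I(\nu_x)$. This proves (i).

Under either condition in (ii), every $I\in\mathcal I(\nu_x)$ has probability exactly $\beta$, and its endpoints are not atoms. Thus $\nu_x(\cdot)$ is continuous at $I$, and (ii) follows.

For the last assertion, write $\ell_\beta$ and $\ell_\beta^+$ to show the level. One has $\ell^+_\beta=\lim_{\beta'\downarrow\beta}\ell_{\beta'}$. The function $\beta\mapsto\int\arctan\ell_\beta(\nu_x)\,\mu(dx)$ is monotone, so it is right continuous outside a countable set. At each point of right continuity, $\ell_\beta^+(\nu_x)=\ell_\beta(\nu_x)$ for $\mu$-almost all $x$, and (i) gives (1). □

**Proof of Theorem 2, sufficiency.** Part (i) follows from Theorem 1.

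For (ii) we use a partitioning estimate. Let $h_n\to0$ be powers of $2$ with $nh_n^d\to\infty$, and let $A_n(x)$ be the dyadic cube of side $h_n$ containing $x$. Let $\bar\nu_{n,x}$ be the distribution of $Y$ given $X\in A_n(x)$. Let $\hat\nu_{n,x}$ be the empirical distribution of the responses in this cube, or the point mass at $0$ if there are none. Take for $C_n(x)$ the leftmost shortest interval of $\hat\nu_{n,x}$.

A bounded set meets $o(n)$ cubes, so $n\mu(A_n(X))\to\infty$ in probability. Hence the number of observations in $A_n(X)$ tends to infinity in probability. Given $X$ and the indices of these observations, their responses are i.i.d. with distribution $\bar\nu_{n,X}$. The Dvoretzky–Kiefer–Wolfowitz inequality yields
$$\mathbb E\sup_I|\hat\nu_{n,X}(I)-\bar\nu_{n,X}(I)|\to0.\tag{11}$$
By martingale convergence, $\bar\nu_{n,X}\to\nu_X$ weakly a.s. Lemma 1(b), applied along a.s. convergent subsequences, and regularity give $[\Delta_n(X)-\Delta^*(X)]^+\to0$ in probability. Since $C_n$ is constant on each cube, (11) also gives
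$$\mathbb P\{Y\in C_n(X)\}=\mathbb E\,\bar\nu_{n,X}(C_n(X))\ge\beta-o(1).$$
Lemma 2 completes the proof. □

For necessity, fix a distribution $\nu$, let $Z\sim\nu$, and write $Q=Q_\nu$, $\ell=\ell(\nu)$. For a map $g(y)=m+sy$ with $s\ge0$, let $g\nu$ be the distribution of $g(Z)$, and put $\|g-\mathrm{id}\|:=|m|+|s-1|$. Products of maps denote composition. For $\varepsilon>0$, the set of bad intervals
$$\mathcal B_\varepsilon:=\{I:\ \nu(I)<\beta-\varepsilon\ \text{ or }\ |I|>\ell+\varepsilon\}$$
is open.

A *scheme* is an ordered list of such maps $g_1,\dots,g_M$ with positive weights $\pi_1,\dots,\pi_M$ summing to $1$. It is *$\eta$-small* if the maps with $\|g_i-\mathrm{id}\|>\eta$ have total weight at most $\eta$. Put
$$\lambda_i:=\frac{\sum_{h\ge i}\pi_h\,g_h\nu}{\sum_{h\ge i}\pi_h}.\tag{12}$$
Call the index $i$ *$\varepsilon$-misleading* if $g_i$ has positive slope and
$$g_i^{-1}I\in\mathcal B_\varepsilon\quad\text{for every }I\in\mathcal I(\lambda_i).$$
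In words, every interval that is optimal when we only know that the index is at least $i$ is bad when the index equals $i$.

**Lemma 4.** *If $\nu$ is not strongly regular, then there is an $\varepsilon>0$ with the following property. For every $0<\eta<1/2$ there is an $\eta$-small scheme with positive slopes whose $\varepsilon$-misleading indices have total weight at least $\varepsilon$. If $\nu$ is not regular, then one can arrange that the index $1$ is $\varepsilon$-misleading and $\pi_1\ge\varepsilon$.*

*Proof.* The assertion is invariant under translation and reflection of $\nu$. Cases 1–3 cover the distributions that are not regular.

*Case 1: $\ell<\ell^+(\nu)$.* Choose $0<\varepsilon\le1/2$ with $Q(\ell+\varepsilon)=\beta$, and an integer $K>1/\beta$. Let $g_1=\mathrm{id}$ have weight $1-\eta$, and give weight $\eta/K$ to each of the shifts by $h(\ell+1)$, $h=1,\dots,K$. If $|I|\le\ell+\varepsilon$, then the intervals $I-h(\ell+1)$ are disjoint, and so
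$$\lambda_1(I)\le(1-\eta)\beta+\eta/K<\beta.$$
Thus every member of $\mathcal I(\lambda_1)$ is longer than $\ell+\varepsilon$.

*Case 2: $\ell=0$ and $Q(0)>\beta$.* Choose $0<\varepsilon<\beta$ with $(1-\varepsilon)Q(0)>\beta$. Choose $0<r<\eta$ that is not a difference of two atoms of $\nu$. Let $g_1(y)=y+r$ and $g_2=\mathrm{id}$ have weights $\varepsilon$ and $1-\varepsilon$. Then $\ell^+(\lambda_1)=0$. Each member of $\mathcal I(\lambda_1)$ is a single point $y$, which is an atom of $\nu$ because $\varepsilon<\beta$. Hence $\nu\{y-r\}=0<\beta-\varepsilon$.

*Case 3: $\ell>0$ and $Q(\ell)>\beta$.* There may be infinitely many shortest intervals, and the scheme has to single out one of them. Put $v(t):=\nu(t,t+\ell)$ and $w(t):=\nu\{t\}$. By the minimality of $\ell$,
$$v(t)+\max\{w(t),w(t+\ell)\}\le\beta\quad\text{for all }t.\tag{13}$$
Let $p$ be the largest number in $[0,1]$ such that
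$$v(t)+p\,(w(t)+w(t+\ell))\le\beta\quad\text{for all }t.\tag{14}$$
Then $1/2\le p<1$, and some $t$ violates (14) when $p$ is replaced by $(1+p)/2$. After a translation and possibly a reflection, this $t$ is $0$ and $w(0)\ge w(\ell)$. Therefore
$$\beta_0:=v(0)+w(0)+p\,w(\ell)\ge v(0)+\frac{1+p}{2}\,(w(0)+w(\ell))>\beta.$$
In particular $w(0)>0$. Choose $0<\varepsilon<w(0)$ with $(1-\varepsilon)\beta_0>\beta$.

Let $g_1(y)=\ell/2+s(y-\ell/2)$ have weight $\varepsilon$, where $s>1$ is so close to $1$ that $\|g_1-\mathrm{id}\|\le\eta$. Since $g_1^{-1}[0,\ell]\subset(0,\ell)$ and $v(0)\le\beta-w(0)$,
$$g_1^{-1}[0,\ell]\in\mathcal B_\varepsilon.\tag{15}$$
Distribute the remaining weight $1-\varepsilon$ according to the random map
$$y\mapsto y+D(y),\qquad D(y):=R\,(1/K+Sy).$$
Here $K$ is a large integer, $R$ is uniform on $\{K^{-3},K^{-6},\dots,K^{-3K}\}$, and $S$ is an independent sign with $\mathbb P\{S=-1\}=p$. For large $K$ the scheme is $\eta$-small and has positive slopes. Let $\rho_K$ be the distribution of $Z+D(Z)$, with $Z$ independent of $(R,S)$. Then $\rho_K\to\nu$ weakly, and
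$$\lambda_1=\varepsilon\,g_1\nu+(1-\varepsilon)\rho_K.$$
By (15) and the openness of $\mathcal B_\varepsilon$, it suffices to show that every choice of $I_K\in\mathcal I(\lambda_1)$ tends to $[0,\ell]$ as $K\to\infty$.

For large $K$, the random map always moves $0$ into $[0,\ell]$, and it moves $\ell$ into $[0,\ell]$ when $S=-1$. Hence $\liminf_K\rho_K[0,\ell]\ge\beta_0$. So eventually $\lambda_1[0,\ell]>\beta$, which gives $|I_K|\le\ell$. It follows that $g_1\nu(I_K)\le Q(\ell/s)<\beta$, and therefore
$$\liminf_K\rho_K(I_K)>\beta.\tag{16}$$
By Lemma 1(a), the $I_K$ are bounded, and each limit point has the form $[t,t+\ell]$.

Suppose that a subsequence has such a limit with $t\ne0$. Let $t+u_K$ be the left endpoint of $I_K$. Then $I_K\subset[t+u_K,t+\ell+u_K]$, and by dominated convergence
$$\rho_K(I_K)\le v(t)+w(t)\,\mathbb P\{D(t)\ge u_K\}+w(t+\ell)\,\mathbb P\{D(t+\ell)\le u_K\}+o(1).\tag{17}$$
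For large $K$, both $|D(t)|$ and $|D(t+\ell)|$ lie in $[R/K,RK]$. These ranges are disjoint for distinct values of $R$, so $|u_K|\in[R/K,RK]$ has probability at most $1/K$. Condition on any value of $R$ for which $|u_K|$ is outside this range.

- If $|u_K|>RK$, then one of the two events in (17) is impossible.
- If $|u_K|<R/K$, then the two events are $\{D(t)>0\}$ and $\{D(t+\ell)<0\}$. For $t<0<t+\ell$, both equal $\{S=-1\}$. For $t>0$ or $t+\ell<0$ they are disjoint, since $D(t)$ and $D(t+\ell)$ have the same sign. For $t+\ell=0$ the second event is impossible.

In each case, (13) or (14) bounds the conditional value of the first three terms in (17) by $\beta$. Thus $\rho_K(I_K)\le\beta+o(1)$ along the subsequence, which contradicts (16).

*Case 4: $\nu$ is regular but not strongly regular.* After a reflection, there is a shortest interval $[a,b]$ with $\nu[a,b]=Q(\ell)=\beta$ and $\nu\{a\}>0$. We allow $a=b$. Put $\varepsilon:=\nu\{a\}/2$, and fix $\omega$ with $\beta/2<\omega<\min\{\beta,1/2\}$.

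Let $\rho$ be a finitely supported distribution that puts mass $\omega$ at $a$ and a further mass $\omega$ at $b$. Its other atoms have mass at most $\omega$, and they are at distance more than $\ell+1$ from each other and from $[a,b]$. Choose an integer $K$ with $\beta/K<\eta(2\omega-\beta)$. Then choose $\eta>r_1>\dots>r_K>r_{K+1}=0$ with
$$Q(\ell+r_1)-\beta<\eta(\beta-\omega),\qquad\nu(a,b+2r_1]<\beta-\varepsilon.\tag{18}$$

The scheme begins with $g_i(y)=y-r_i$, $i=1,\dots,K$, each of weight $(1-\eta)/K$. It ends with the constant maps $y\mapsto z$, of weights $\eta\rho\{z\}$, where $z$ runs through the atoms of $\rho$. It is $\eta$-small. For $i\le K$, the difference $\lambda_i(I)-\beta$ has the same sign as
$$e_i(I):=\eta(\rho(I)-\beta)+\frac{1-\eta}{K}\sum_{h=i}^K\big(\nu(I+r_h)-\beta\big).$$
For $I=[a-r_{i+1},b]$ and $h>i$ we have $I+r_h\supset[a,b]$. Hence
$$e_i(I)\ge\eta(2\omega-\beta)-\beta/K>0,$$
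and so $\ell^+(\lambda_i)\le\ell+r_{i+1}$. If, on the other hand, $|I|\le\ell+r_1$ and $I$ does not contain $[a,b]$, then $\rho(I)\le\omega$, and $e_i(I)<0$ by (18).

Every $I\in\mathcal I(\lambda_i)$ therefore satisfies
$$[a,b]\subset I\subset[a-r_{i+1},b+r_{i+1}].$$
This gives $g_i^{-1}I=I+r_i\subset(a,b+2r_1]$. By (18), all indices $i\le K$ are $\varepsilon$-misleading. Their total weight is $1-\eta\ge\varepsilon$.

Finally, replace each constant map by $y\mapsto z+sy$. As $s\downarrow0$, the new mixtures (12) converge weakly to the old ones. By Lemma 1(b) and the openness of $\mathcal B_\varepsilon$, the indices $i\le K$ remain $\varepsilon$-misleading for small $s>0$. □

**Proof of Theorem 2, necessity.** Let $\nu\in\mathcal M$ fail to be strongly regular, and take $\varepsilon$ from Lemma 4. Assume that the estimate is weakly consistent whenever $X$ is uniform on $[0,1]^d$ and all $\nu_x$ belong to $\mathcal G$. We construct a model (6) in four steps.

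*Step 1: a tolerance for each scheme.* Every scheme has a tolerance $0<\delta<1$ in the following sense. Let $T$ be a random affine map, independent of $Z$, with
$$\mathbb P\{\|T-\mathrm{id}\|>\delta\}\le\delta.$$
Define $\lambda_i'$ by (12), with $\nu$ replaced by the distribution of $T(Z)$. Then, for every $\varepsilon$-misleading index $i$ and every affine map $\tau$,
$$\|\tau-\mathrm{id}\|\le\delta\ \text{ and }\ \operatorname{dist}(I,\mathcal I(\lambda_i'))\le\delta\quad\Longrightarrow\quad(g_i\tau)^{-1}I\in\mathcal B_\varepsilon.\tag{19}$$
Otherwise there would be counterexamples with a fixed $i$ and $\delta\to0$. Along them $\lambda_i'\to\lambda_i$ weakly. By Lemma 1(b), a subsequence of the intervals $I$ would tend to some $I_0\in\mathcal I(\lambda_i)$. Then $(g_i\tau)^{-1}I$ would tend to $g_i^{-1}I_0$, which lies in the open set $\mathcal B_\varepsilon$, a contradiction.

*Step 2: an infinite composition.* Start with $\eta_1=1/4$. Given $\eta_j$, take an $\eta_j$-small scheme from Lemma 4. Let $M_j$ be its length and $\delta_j\le2^{-j}$ a tolerance for it. Put $\eta_{j+1}:=\min\{\eta_j/2,\delta_j/8\}$.

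Let $J_j$ be a random index drawn according to the weights of the $j$-th scheme, and let $\xi_j$ be the corresponding map. Let $\zeta_j(y):=y+\sigma_jG_j$, where $G_j$ is standard normal and $\sigma_j>0$ satisfies $\mathbb P\{\sigma_j|G_j|>\eta_{j+1}\}\le\eta_{j+1}$. All $J_j$ and $G_j$ are independent. Put
$$\Theta:=\xi_1\zeta_1\xi_2\zeta_2\cdots,\qquad\Theta_j:=\xi_1\zeta_1\cdots\xi_j\zeta_j,\qquad T_j:=\zeta_j\xi_{j+1}\zeta_{j+1}\cdots,$$
so that $\Theta=\Theta_{j-1}\xi_jT_j$, with $\Theta_0=\mathrm{id}$. One has
$$1+\|gh-\mathrm{id}\|\le(1+\|g-\mathrm{id}\|)(1+\|h-\mathrm{id}\|).$$
By the Borel–Cantelli lemma, the distances of the factors from the identity are a.s. summable. Hence the compositions converge a.s. and have positive slope. On the exceptional null set, put $\Theta=\mathrm{id}$.

Outside an event of probability at most $2\sum_{r>j}\eta_r\le\delta_j/2$, the distances of the factors of $T_j$ from the identity sum to at most $\delta_j/2$. Since $e^{\delta_j/2}-1\le\delta_j$,
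$$\mathbb P\{\|T_j-\mathrm{id}\|>\delta_j\}\le\delta_j.\tag{20}$$

*Step 3: revealing the indices gradually.* We realize all these variables as functions of independent standard normal $U_1,U_2,\dots$. Split this sequence into consecutive blocks of lengths $M_j+1$. The last variable of block $j$ is $G_j$. By thresholding, its $i$-th variable, $i\le M_j$, gives a coin with success probability $\pi_i/(\pi_i+\dots+\pi_{M_j})$, in terms of the weights of the $j$-th scheme. Let $J_j$ be the position of the first success. Put $\kappa(U):=\Theta\nu$.

Let $U_{q+1}$ belong to block $j$. Then $U_1,\dots,U_q$ determine $\Theta_{j-1}$, while $T_j$ is independent of $(U_1,\dots,U_q,\xi_j)$. So $\kappa_q$ is a finite mixture of increasing affine images of the distribution of $T_j(Z)$. This distribution is a convolution with a nondegenerate normal distribution. Hence $\kappa_q(u)\in\mathcal G$ for all $u$.

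Let $q(j,i)$ be the number of variables preceding the $i$-th coin of block $j$. On $\{J_j\ge i\}$ we have
$$\Theta_{j-1}^{-1}\kappa_{q(j,i)}=\lambda_i',\tag{21}$$
where $\lambda_i'$ is as in Step 1, for the $j$-th scheme and $T=T_j$.

*Step 4: failure of the estimate.* Evaluate all these objects at $U=U(X)$. With $j$ the block of $U_{q+1}$, put
$$H_{q,n}:=\Big\{\operatorname{dist}\big(\Theta_{j-1}^{-1}C_n(X),\ \mathcal I(\Theta_{j-1}^{-1}\kappa_q)\big)\le\delta_j\Big\}.$$
Under $\mathbb P_q$, given $W$, all conditional distributions belong to $\mathcal G$, so the estimate is weakly consistent. Apply Lemma 1(b), with a constant sequence of distributions, along a.s. convergent subsequences. It shows that $\operatorname{dist}(C_n(X),\mathcal I(\kappa_q))\to0$ in probability. Since $\mathcal I$ commutes with increasing affine maps, $\mathbb P_q(H_{q,n})\to1$. Lemma 3 gives sequences $(N_q)$ and $(n_q)$ with
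$$\mathbb P_\infty(H_{q,n_q})\ge1-2^{-q}.\tag{22}$$

Write $\Theta$, evaluated at $U(x)$, as $y\mapsto m(x)+s(x)y$. Given $W$, the data under $\mathbb P_\infty$ follow the model (6), whose conditional distributions belong to $\mathcal M$.

Let $j\ge2$. Suppose that $J_j=i$ is $\varepsilon$-misleading, that $\|T_j-\mathrm{id}\|\le\delta_j$, and that $H_{q,n_q}$ occurs for $q=q(j,i)$. Then (19)–(21) give $\Theta^{-1}C_{n_q}(X)\in\mathcal B_\varepsilon$, that is,
$$c_{n_q}(X)<\beta-\varepsilon\quad\text{or}\quad\Delta_{n_q}(X)>\Delta^*(X)+\varepsilon s(X).\tag{23}$$
The events that $J_j$ is $\varepsilon$-misleading are independent and have probability at least $\varepsilon$. By (20), (22) and the two Borel–Cantelli lemmas, (23) holds for infinitely many $q$, a.s. By Fubini's theorem, for almost every realization of $W$, the convergence (4) fails a.s. for $\mu$-almost all $x$. This proves necessity in (i).

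If $\nu$ is not regular, use schemes in which the index $1$ is $\varepsilon$-misleading and $\pi_1\ge\varepsilon$. For the deterministic value $q=q(j,1)$, the event (23) then has probability at least $\varepsilon-\delta_j-2^{-q}$. By (8), for a set of realizations of $W$ of positive probability, the upper limit of its conditional probability is at least $\varepsilon$. Since $s(X)>0$, the estimate is not weakly consistent for such a realization. □

**Proof of Theorem 3.** Choose an integer $K\ge3$ with $K\beta>1$. Put $p_2:=\beta$ and $p_j:=\alpha/(K-1)<\beta$ for the other $j\le K$. For $0\le\theta\le1$, put
$$p_j(\theta):=(1-\theta)p_j+\theta/K\le\beta-\theta(\beta-1/K).\tag{24}$$
Choose continuous functions $\psi_q:\mathbb R\to[0,1]$ with $0<\mathbb P\{\psi_q(U_q)>0\}\le\varepsilon2^{-q}$, and put
$$\theta(u):=\sum_{q\ge1}2^{-q}\psi_q(u_q).$$
Let $\varphi$ be a continuous density on $\mathbb R$ supported in $[0,1]$, and let $\kappa(u)$ have the density
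$$y\mapsto\sum_{j=1}^Kp_j(\theta(u))\,\varphi(y-j(L+2)).$$
Then $\kappa_q(u)$ has the same form, with $\theta(u)$ replaced by
$$\sum_{r\le q}2^{-r}\psi_r(u_r)+b_q,\qquad b_q:=\sum_{r>q}2^{-r}\,\mathbb E\psi_r(U_r)>0.$$
The series for $\theta(U(x))$ converges uniformly in $x$. Hence, given $W$, the distributions under $\mathbb P_q$ and $\mathbb P_\infty$ all belong to $\mathcal P$.

An interval of length at most $L+1$ receives mass from at most one of the $K$ components. By (24), its $\kappa_q$-probability is at most $\beta-b_q(\beta-1/K)<\beta$. The assumption in (i) therefore implies $\mathbb P_q\{\Delta_n(X)>L+1\}\to1$. Lemma 3 yields
$$\mathbb P_\infty\{\Delta_{n_q}(X)>L+1\}\to1.$$
With probability at least $1-\varepsilon$ we have $\theta(U(X))=0$. In that case the second component has mass $\beta$, so $\Delta^*(X)\le1$. Now (8) proves (i). (The mass to the left of the second component lies in $(0,\alpha)$. So the conclusion also holds if, as in [9], $\Delta^*$ is defined through quantile levels $0<p<\alpha$.)

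An estimate with the two properties in (ii) would satisfy the assumption of (i), by (3) and Lemma 2. The conclusion of (i) would then contradict its second property. □

**Proof of Theorem 4.** The minimum defining $C_n(x)$ is attained, since the endpoints may be taken among the $k_n$ responses. Let $I$ be a shortest interval of $\nu_x$. If $\nu_x(I)=\beta$, choose a point $z\notin I$ in the support of $\nu_x$. Otherwise choose any $z$.

For $\delta>0$, the open $\delta$-neighborhood of $I\cup\{z\}$ has $\nu_x$-probability greater than $\beta$. By (10), its $\nu_{n,x}$-probability eventually exceeds $\beta$ as well. Its closure is a union of two compact intervals, so eventually
$$\Delta_n(x)\le\Delta^*(x)+4\delta.$$
This proves (1).

Let the countable set $A$ contain the atoms of all $\nu_x$. Apply (9) to the open and the closed half-lines with endpoints in $A\cup\mathbb Q$. As in the proof of the Glivenko–Cantelli theorem, the distribution function of $\nu_{n,x}$ then converges uniformly to that of $\nu_x$. Hence $c_n(x)-\nu_{n,x}(C_n(x))\to0$ a.s. for $\mu$-almost all $x$, which gives the second assertion. □

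**Proof of Theorem 5.** Let $\Phi$ be the standard normal distribution function, and let $\kappa(u)$ be the point mass at
$$a(u):=\sum_{q\ge1}2^{-q}\Phi(u_q).$$
Given $W$, the function $m(x):=a(U(x))$ is continuous.

The distribution $\kappa_q(u)$ is a translate of the distribution of $\sum_{r>q}2^{-r}\Phi(U_r)$, a series of independent uniform variables. Its density is continuous and compactly supported. It is also unimodal, because convolutions and weak limits preserve log-concavity. So the assumption of the theorem applies under $\mathbb P_q$, given $W$.

For a unimodal density, no set has larger probability than the best interval of the same Lebesgue measure. Thus $\kappa_q(C_n(X))\le Q_{\kappa_q}(\Delta_n(X))$, and by (3), $[\kappa_q(C_n(X))-\beta]^+\to0$ in $\mathbb P_q$-probability. Under $\mathbb P_q$, given $W_1,\dots,W_q$, $X$ and the estimate, the variable $a(U(X))$ has distribution $\kappa_q(U(X))$. Consequently
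$$\liminf_{n\to\infty}\mathbb P_q\{a(U(X))\notin C_n(X)\}\ge\alpha.$$
Under $\mathbb P_\infty$, this event is $\{c_n(X)=0\}$. Lemma 3 and (8) complete the proof. □

**Proof of Theorem 6.** If $K\beta\le1$, report a single most frequent label among the $k_n$ nearest neighbors. By (9), $c_n(x)\to\max_j\nu_x\{j\}\ge1/K\ge\beta$ a.s. for $\mu$-almost all $x$. The size of the list is minimal.

If $K\beta>1$, let $\kappa(u)$ give probability $p_j(\theta(u))$ to the label $j$, as in the proof of Theorem 3 with $\varepsilon=1/2$. Here $K=2$ is also allowed. By (24), a weakly consistent estimate satisfies $\mathbb P_q\{\Delta_n(X)\ge2\}\to1$. On the other hand, under $\mathbb P_\infty$ we have $\Delta^*(X)=1$ whenever $\theta(U(X))=0$. Lemma 3 and (8) give a distribution with continuous a posteriori probabilities for which
$$\limsup_{n\to\infty}\mathbb P\{\Delta_n(X)-\Delta^*(X)\ge1\}\ge1/2.$$
This contradicts weak consistency. □
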